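# Draft, Audit, Backtrack: Verifier-Guided Masked Diffusion in Almost Linearly Many Forward Passes

Claude

*Autonomous unpublished manuscript*

## Abstract

Value-guided backtracking samples a reward-tilted distribution using a process verifier that is accurate only up to a constant factor. It spends order $n^2$ forward passes of the base model on a sequence of length $n$, and the known guarantee is no better for masked diffusion than for autoregression. We show that masked diffusion can avoid almost all of this overhead. Our sampler, Audit-VGB, backtracks on stale logits and corrects them through a hierarchy of rare audits. For posterior sampling with any full-support base model and any observation channel, it reaches constant average error in $n^{1+o(1)}\log q$ passes, where $q$ is the vocabulary size. The exponent is optimal even without guidance. We prove that every autoregressive sampler needs $\Omega(n^2)$ passes for the same problem, even with unlimited verifier calls. A second sampler handles every base model and every reward in $O(n^{3/2}\log(nq))$ passes.

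## 1 Introduction

A generative model is often asked for a sequence that explains an observation or meets a global constraint. A finished sequence is usually easy to score. The prospects of an unfinished one must be estimated by a process verifier, and the errors of that verifier compound as generation proceeds.

Backtracking prevents this compounding. The random walk of Sinclair and Jerrum [2], applied to language models by Rohatgi et al. [3], tolerates constant-factor verifier error at a cost of order $n^2$ steps. Jeon, Vuong and Tao [1] extend it to masked diffusion models (MDMs) as MDM-VGB and report large gains over fixed-order backtracking. Their analysis averages over fixed orders, however, and so inherits the quadratic bound. Their momentum variant is shown to reach a full sequence in linear time only when the verifier's relative error is $O(1/n)$.

This leaves open whether masked diffusion makes an imperfect verifier provably cheaper to use. The experiments in [1] indicate how cost should be measured. Their verifiers are small networks or simple checks, and their main cost metric is the number of forward passes of the base model.

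In this work we answer the question in that metric. One MDM pass predicts every masked position, so its output can be reused while several tokens are revealed. These stale logits introduce errors. In a random order, though, the errors that require many passes to find also accumulate slowly, so the search for them can be postponed. Most branches of a backtracking walk are abandoned before they ever need it.

**Contributions.**

- We introduce Audit-VGB, which needs $n^{1+o(1)}$ passes under a stability condition on the logits (Theorem 4.5). The condition holds for posterior sampling with every full-support base model, at the cost of a factor $\log q$. It also holds for every reward when the base model has summable influences.
- We introduce Smooth-VGB, which needs $O(n^{3/2}\log(nq))$ passes and assumes only the verifier accuracy used in [1] (Theorem 4.8).
- We prove an $\Omega(n^2)$ lower bound for autoregressive posterior sampling with free verifier calls (Theorem 4.9). Relative to token-by-token generation, an imperfect verifier therefore costs autoregression a factor $n$ and masked diffusion a factor $n^{o(1)}$, for vocabularies of polynomial size.

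## 2 Other related works

Golowich, Moitra and Rohatgi [5] answer a question of Hayes and Sinclair [4] by proving that $\Omega(n^2/\log^2 n)$ queries to approximate prefix probabilities are necessary. They obtain subquadratic bounds when the target lies in a small known class. Our lower bound borrows their idea of hiding a small bias at every level of one subtree. It differs in making verifier calls free and in holding for typical observations. Sequential Monte Carlo [6, 7] also tolerates constant verifier error, with quadratic total work.

Stale logits are accurate on average in a random order. This fact underlies parallel sampling [8, 9] and the analysis of unmasking schedules [10–12]. Those works use essentially exact conditionals of the distribution being sampled, which an imperfect verifier does not provide.

Screening moves with a cheap surrogate is the idea behind delayed acceptance [13], its multilevel form [14], and speculative decoding [15]. Our contribution is a hierarchy that couples the staleness of the logits to the length of the audited interval, together with its analysis.

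## 3 Preliminaries

Let $\mathcal V$ be a vocabulary of size $q\ge2$, and let $n\ge16$. A *masked state* $z$ is a partial assignment of the $n$ positions, and a *leaf* is a full assignment. The probability of $z$ under a distribution on $\mathcal V^n$ is the total probability of its completions.

**Reward-tilted sampling.** Fix a base model $\pi_{\rm ref}$. A task $x\sim\rho$ specifies a reward $\tau(x,\cdot)\ge0$ with $Z=\mathbb E_{\pi_{\rm ref}}\tau>0$. A single reward corresponds to a point mass $\rho$. Suppressing $x$, define

$$\pi^\star(y)=\frac{\pi_{\rm ref}(y)\tau(y)}{Z},\qquad V^\star(z)=\mathbb E_{\pi_{\rm ref}}[\tau(Y)\mid z].$$

Then $\pi^\star(z)=\pi_{\rm ref}(z)V^\star(z)/Z$. The *error* of a sampler is the total variation distance between its output law and $\pi^\star$, averaged over $x\sim\rho$.

In *posterior sampling*, $\tau(x,y)=\mathbb P(x\mid y)$ is an observation channel, and $\rho$ is the law of the observation when $y\sim\pi_{\rm ref}$. Here $Z$ may be exponentially small for every $x$.

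**Assumption 3.1 ($\kappa$-accurate verifier, as in [1]).** The verifier $\widehat V$ equals $\tau$ on leaves, and $\kappa^{-1}V^\star(z)\le\widehat V(z)\le\kappa V^\star(z)$ whenever $\pi_{\rm ref}(z)>0$.

**Forward passes.** An *MDM pass* at $z$ returns $\pi_{\rm ref}(Y_i=a\mid z)$ for all masked positions $i$ and all tokens $a$. An *autoregressive pass* on a sequence returns the next-token distribution after each of its left-to-right prefixes. An *autoregressive sampler* uses such passes and evaluates $\widehat V$ on left-to-right prefixes.

**Random order.** Our samplers first draw a uniform permutation $\sigma$ of the positions. In describing them, $y_i$ denotes the token at position $\sigma(i)$, and $y_{\le t}$ is called a prefix. For $k<i$, let $p(y_i\mid y_{\le k})$ be the base conditional. One pass at $y_{\le k}$ gives it for every $i>k$.

For any distribution, let $H_k$ be the entropy of $Y_{k+1}$ given $Y_{\le k}$ and $\sigma$. Exchangeability gives $\log q\ge H_0\ge H_1\ge\dots\ge0$. Telescoping yields the standard bound [8, 10–12]

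$$\sum_{i=1}^n\big(H_{(i-g)_+}-H_{i-1}\big)\le g\log q\qquad(g\ge1).\tag{1}$$

## 4 Methods and Theoretical Guarantees

### 4.1 Formulation of Audit-VGB

Fix a parameter $\Lambda\ge1$ and set

$$h=\lceil\sqrt{\log_2n}\,\rceil,\qquad r=\lceil n^{1/h}\rceil,\qquad N=r^h,\qquad c_d=r^d/N.$$

Then $2\le r\le2^h$ and $n\le N\le2^hn$. Pad the sequence to length $N$ with deterministic dummy tokens, which need no passes and leave $\widehat V$ unchanged. An *aligned interval* is a subinterval of $(0,N]$ of the form $(ur^\ell,(u+1)r^\ell]$ with integers $u,\ell\ge0$. Write $\lfloor t\rfloor_d=r^d\lfloor t/r^d\rfloor$.

The walk carries a stack of intervals that are still in draft form. A token lying in $d$ of them is scored with logits refreshed every $r^d$ positions.

**Definition 4.1 (States).** A *stack* of depth $d\ge0$ is a sequence of aligned intervals $J_j=(a_j,b_j]$ such that

$$(0,N]=J_0\supseteq J_1\supseteq\dots\supseteq J_d,\qquad |J_j|\,r^j\le \frac{n}{h\Lambda}\quad(1\le j\le d).\tag{2}$$

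In particular $d<h$. A *state* $s$ consists of a stack and a prefix $y_{\le t}$ with $a_d\le t\le b_d$. The *level* of token $i\le t$ is $\ell(i)=\#\{j\ge1:i\in J_j\}$. The weight of the state is

$$W(s)=\widehat V(y_{\le t})\prod_{i\le t}p\big(y_i\mid y_{\le\lfloor i-1\rfloor_{\ell(i)}}\big).$$

At depth zero, the product is the exact base probability.

**Definition 4.2 (Audit-VGB).** Fix $\varepsilon\in(0,1]$ and start with $t=d=0$. At state $s$, propose one of the following moves with probability proportional to its weight. Here $s'$ is the resulting state.

| Move | Allowed when | Weight |
|---|---|---|
| Reveal a token $a\in\mathcal V$ | $t<b_d$ | $c_dW(s')$ |
| Re-mask the last token | $t>a_d$ | $c_dW(s)$ |
| Push an aligned interval $J$ | $t$ is an endpoint of $J$, and (2) is preserved | $c_dW(s)$ |
| Pop $J_d$ | $d\ge1$ and $t\in\{a_d,b_d\}$ | $c_{d-1}W(s)$ |
| Output the sequence | $t=N$ and $d=0$ | $\varepsilon W(s)$ |

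Pushes and pops are accepted with probability $\min\{1,W(s')/W(s)\}$. The other moves are always accepted. A pop at $t=b_d$ is an *audit*: it re-scores a finished draft with fresher logits.

**Remark (Implementation).** Store the passes at $k=0$ and at every $k\le t$ divisible by $r^{\ell(k)}$. Levels are nondecreasing along the prefix and at most $d$, so these passes determine $W(s)$ and all proposal weights. Only two moves need new passes. Revealing token $k$ at depth $d$ needs one if $r^d$ divides $k$. A proposed audit of $J_{d+1}$ needs at most one for each multiple of $r^d$ in $J_{d+1}$. Each step evaluates the verifier at most $q+1$ times.

### 4.2 Forward-pass guarantee

A *lag pattern* is a sequence $\alpha=(\alpha_1,\dots,\alpha_t)$ with $t\le n$ and $0\le\alpha_i<i$. Its *load* is $\sum_i(i-1-\alpha_i)$. It defines the distribution $p_\alpha(y_{\le t})=\prod_ip(y_i\mid y_{\le\alpha_i})$.

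An interval $(u,v]\subseteq(0,n]$ is a *$g$-break* of $y$ if refreshing every $g$ tokens underestimates its probability by more than a factor $e$:

$$\prod_{u<i\le v}\frac{p(y_i\mid y_{<i})}{p(y_i\mid y_{\le g\lfloor(i-1)/g\rfloor})}>e.$$

Let $B_g$ be the largest number of disjoint $g$-breaks of $Y$.

**Definition 4.3 (Stability).** Draw $x\sim\rho$, then $Y\sim\pi^\star$, and independently $\sigma$. The problem is *$(C,\Lambda)$-stable* if $\pi_{\rm ref}$ has full support and:

- **(S1)** $\mathbb E[p_\alpha(Y_{\le t})/\pi_{\rm ref}(Y_{\le t})]\le C$ for every lag pattern of load at most $n/\Lambda$;
- **(S2)** $\mathbb E B_g\le\Lambda g$ for every integer $g\ge1$.

**Proposition 4.4.** *Let $\pi_{\rm ref}$ have full support.*

*(a) If $\mathbb E_x\pi^\star(y\mid x)\le C\pi_{\rm ref}(y)$ for all $y$, the problem is $(C,10C\log q)$-stable.*

*(b) Suppose that, at every masked state, revealing position $j$ changes each conditional log-probability at position $i$ by at most $\iota_{ij}$. If $\iota$ is symmetric with row sums at most $I$, the problem is $(2,4e^I)$-stable for every reward.*

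**Theorem 4.5.** *Suppose Assumption 3.1 holds and the problem is $(C,\Lambda)$-stable. For every $\delta\in(0,1)$, Audit-VGB with a suitable $\varepsilon$ and a fixed budget has error at most $\delta$. It uses at most*

$$T=\kappa^2C\Lambda\,\delta^{-2}\,n\,2^{O(\sqrt{\log n})}$$

*MDM passes and at most $nT$ steps.*

The average of a posterior is the prior, so Proposition 4.4(a) applies to posterior sampling with $C=1$.

**Corollary 4.6.** *For every full-support base model, every observation channel and every $\kappa$-accurate verifier, posterior sampling with error $\delta$ takes at most $\kappa^2\delta^{-2}n^{1+o(1)}\log q$ MDM passes.*

**Proof sketch.** View the walk as an electrical network. Its cost is at most its effective resistance times the cost-weighted sum of its proposal weights. Refreshing every $g=r^d$ tokens involves $N/g$ passes, and moves that request them carry the factor $c_d=g/N$. By (S1), the cost-weighted sum is therefore $n^{o(1)}$.

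To bound the resistance, route each target sequence through drafts that contain no breaks. By (S2), such a route needs about $\Lambda g$ moves at this scale, each of resistance about $N/g$. Every scale thus contributes about $\Lambda N$. These routes appear only in the analysis, so the sampler need not know where the breaks are. Appendix B gives the full proof.

### 4.3 Formulation of Smooth-VGB

An arbitrary reward can favor sequences on which the base logits are unstable. The conditionals of the *target* always satisfy (1), but we observe them with noise. We reduce that noise by averaging over random re-maskings of the tokens already generated.

Let $U(z)=\pi_{\rm ref}(z)\widehat V(z)$ and $\widehat p_i(a\mid z)=U(z^{i\leftarrow a})/U(z)$. These ratios require only one pass at $z$, together with verifier calls. Put $m=\lceil\sqrt n\rceil$. For each multiple $k<n$ of $m$, draw $m$ independent sets $T_{k,1},\dots,T_{k,m}\subseteq\{1,\dots,k\}$, keeping each element independently with probability $1-m/n$. The sets are drawn once, at the start. For $k<i\le\min\{k+m,n\}$, define the distributions

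$$\nu_i^\circ(a)\propto\prod_{j=1}^m\widehat p_i(a\mid y_{T_{k,j}})^{1/m},\qquad
\nu_i(a)\propto\max\Big\{\nu_i^\circ(a),\frac{\widehat p_i(a\mid y_{<i})}{4\kappa^2}\Big\}.$$

**Definition 4.7 (Smooth-VGB).** A *run* from a prefix $z$ appends tokens drawn from $\nu$. It stops at the first $z'$ that is a leaf or for which

$$w=\frac{U(z')}{U(z)\,\nu(z'\mid z)}\notin\big[(e\kappa^2)^{-1},\,e\kappa^2\big].$$

Start from the empty prefix. At each step, choose among the available moves with the following relative weights:

- weight $1$: make a run and accept it with probability $\min\{1,w\}$;
- weight $1$: undo the last run of the current prefix with probability $\min\{1,1/w\}$, using that run's $w$;
- weight $\varepsilon$, at a leaf: output the sequence.

**Theorem 4.8.** *Under Assumption 3.1 alone, for every base model and reward, Smooth-VGB with a suitable $\varepsilon$ and a fixed budget has error at most $\delta$. It uses $\kappa^{O(1)}\delta^{-2}n^{3/2}\log(nq)$ MDM passes and $O(q\sqrt n)$ verifier evaluations per pass.*

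### 4.4 Lower bounds

**Theorem 4.9.** *There are constants $\kappa_0,\delta_0,c>0$ such that the following holds for all large $n$, with $q=4n^6$. Every autoregressive sampler that makes at most $cn^2$ passes has error at least $\delta_0$ on some posterior sampling problem with a full-support base model and a $\kappa_0$-accurate verifier. This holds even if verifier and reward evaluations are free.*

Fixed-order backtracking [2, 3] matches this exponent. Corollary 4.6 solves the same problems in $n^{1+o(1)}$ MDM passes. Its exponent is also optimal, by a Reed–Solomon argument essentially due to Chen, Cong and Li [12].

**Proposition 4.10.** *For large $n$ and some $q\le2n^2$, every sampler that makes at most $n/4$ MDM passes has error at least $1/3$ on some full-support base model with $\tau\equiv\widehat V\equiv1$.*

## 5 Conclusion and Future Work

For posterior sampling with a constant-factor verifier and a polynomial vocabulary, the optimal exponent of $n$ in the number of forward passes is one for masked diffusion and two for autoregression. For a worst-case pair of base model and reward, we only place the MDM exponent between $1$ and $3/2$.

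The results have several limitations. They reduce base-model passes, while verifier work remains roughly quadratic. Passes are not floating-point operations, and key–value caching makes autoregressive passes cheaper. Our dependence on $1/\delta$ is polynomial, whereas that of [1] is logarithmic. As in [1], we assume that the model's conditionals come from a single joint distribution. Finally, we report no experiments, and the factor $2^{O(\sqrt{\log n})}$ would have to be reduced for the bound to be useful at current sequence lengths.

## Appendix A. Shared Tools

Both samplers are walks on finite state spaces of the following kind. A move is proposed with probability proportional to its weight $\omega$. The *conductance* $f$, defined as weight times acceptance probability, is symmetric. Each leaf $y$ has one output move, of weight $\varepsilon\pi_{\rm ref}(y)\tau(y)$.

Label each edge $\mathsf e$ by the longer prefix $z_{\mathsf e}$ of its two endpoints. For each $y$ in the support of $\pi^\star$, choose a *route* $\gamma(y)$. This is a path from the start to the output state of $y$ that repeats no edge and uses only prefixes of $y$. Given the expected cost of proposing each move, put

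$$R=\mathbb E_{Y\sim\pi^\star}\sum_{\mathsf e\in\gamma(Y)}\frac{Z\pi^\star(z_{\mathsf e})}{f(\mathsf e)},\qquad K=\frac1Z\sum_{\text{moves}}\omega\cdot\text{cost}.$$

**Lemma A.1.** *Suppose $\mathbb ER\le R_0$ with $R_0\ge1$, where the expectation is over the task and the initial random choices. Set $\varepsilon=\delta/(4R_0)$. For each of at most two cost measures, suppose $\mathbb EK\le K_0$, and abort when that cost would exceed $32R_0K_0/\delta^2$. Then the error is at most $\delta$.*

*Proof.* Fix the network and divide all weights by $Z$. Treat rejected proposals as loops, and join all output moves to one sink.

We use three standard facts [16, Chapter 2]. Let $v$ be the voltage of the unit current from the start to the grounded sink. First, the expected number of visits to $s$ before absorption is $v(s)$ times the total weight at $s$. Second, $v$ is largest at the start, where it equals the effective resistance. Third, the effective resistance is at most the energy $\sum_{\mathsf e}\theta(\mathsf e)^2/f(\mathsf e)$ of any unit flow $\theta$ from the start to the sink.

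Send flow $\pi^\star(y)$ along $\gamma(y)$ and then to the sink. The routes using $\mathsf e$ have total mass at most $\pi^\star(z_{\mathsf e})$, so the internal edges have energy at most $R$. The output edges have energy $1/\varepsilon$. Hence $v\le R+1/\varepsilon$ everywhere.

A move of weight $\omega$ at $s$ is proposed $\omega v(s)$ times in expectation. Without aborts, $y$ is therefore output with probability at most $(1+\varepsilon R)\pi^\star(y)$, and the expected cost is at most $(R+1/\varepsilon)K$.

The first bound gives error at most $\varepsilon R_0=\delta/4$. By Markov's inequality, $\mathbb P(R>1/\varepsilon)\le\delta/4$. The probability that $R\le1/\varepsilon$ and a given budget is exceeded is at most $(2K_0/\varepsilon)\,\delta^2/(32R_0K_0)=\delta/4$. These contributions sum to at most $\delta$. ∎

**Lemma A.2.** *Let $P$ and $\nu$ be distributions on $\mathcal V^n$ with $P\ll\nu$. For $Y\sim P$, put $L(t)=\log\big(P(Y_{\le t})/\nu(Y_{\le t})\big)$. The largest number $B$ of disjoint intervals $(u,v]$ with $|L(v)-L(u)|>1$ satisfies $\mathbb EB\le10\,\mathrm{KL}(P\|\nu)$.*

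*Proof.* Let $t_0=0$. Let $t_{k+1}$ be the first $t>t_k$ with $|L(t)-L(t_k)|>1/2$, or $n$ if there is none. Put $D_k=L(t_{k+1})-L(t_k)$. Every interval counted by $B$ contains some $t_{k+1}$ with $|D_k|>1/2$.

The process $e^{-L}$ is a supermartingale, so optional stopping gives $\mathbb Ee^{-D_k}\le1$. The function $D+e^{-D}-1$ is nonnegative and exceeds $1/10$ when $|D|>1/2$. Hence $\mathbb ED_k\ge\mathbb P(|D_k|>1/2)/10$. Summing over $k$ proves the claim, since $\mathbb EL(n)=\mathrm{KL}(P\|\nu)$. ∎

## Appendix B. Audit-VGB

### B.1 Proof of Theorem 4.5

The conductances are symmetric. A reveal edge at depth $d$ has conductance $c_d$ times the weight of its longer endpoint. An edge between depths $d$ and $d+1$ has conductance $c_d\min\{W(s),W(s')\}$. At an output state, $W=\pi_{\rm ref}\tau$. Lemma A.1 therefore applies, and it remains to bound $K$ and $R$.

**Mass of a stack.** Fix $t$ and a compatible stack. By (2), its lag pattern $\alpha$ has load at most $\sum_{j\ge1}|J_j|r^j\le n/\Lambda$. Full support, Assumption 3.1 and (S1) give

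$$\mathbb E\Big[\frac1Z\sum_{y_{\le t}}W\Big]\le\kappa\,\mathbb E\sum_{y_{\le t}}p_\alpha(y_{\le t})\frac{\pi^\star(y_{\le t})}{\pi_{\rm ref}(y_{\le t})}\le\kappa C.\tag{3}$$

A stack whose intervals all contain a given position is determined by their lengths. The exponents of $|J_1|,\dots,|J_d|$ form a nonincreasing sequence of fewer than $h$ elements of $\{0,\dots,h\}$. There are at most $\binom{2h}{h-1}\le4^h$ such stacks.

**Cost of passes.** Charge each pass to a pair $(d,k)$ with $r^d\mid k$. It arises either from revealing token $k$ at depth $d$ or from auditing an interval $J_{d+1}\ni k$. In both cases every interval of the stack contains $k$, and the prefix length is determined by $k$ and the stack. By (3),

$$\mathbb EK_{\rm pass}\le\sum_{d<h}\frac N{r^d}\cdot2\cdot4^h\,c_d\,\kappa C=2h4^h\kappa C.$$

**Cost of steps.** In a state of length $t$, the innermost interval contains $t$ or $t+1$. Each $t$ therefore admits at most $2\cdot4^h$ stacks. Assign each reveal to its destination and every other move to its origin. A state $s$ then receives $O(h)$ moves, each of weight at most $W(s)$. By (3), $\mathbb EK_{\rm step}=O(h4^h\kappa CN)$.

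**Routes.** Fix $y$. For $j\ge1$, call an aligned interval $J$ *$j$-good* if $|J|r^j\le n/(h\Lambda)$ and $J$ contains no $r^j$-break of $y$. Let $\beta_j$ be the number of aligned intervals that are not $j$-good.

Aligned intervals of equal length are disjoint, so at most $(h+1)B_{r^j}$ aligned intervals contain a break. For any $L>0$, at most $2N/L$ aligned intervals are longer than $L$. With (S2), this gives

$$\mathbb E\beta_j\le(h+1)\Lambda r^j+2^{h+1}h\Lambda r^j\le2^{h+2}h\Lambda r^j.$$

Define $\gamma(y)$ recursively, starting with $J_0$. To traverse $J_d$, partition it into *pieces*: its maximal $(d+1)$-good aligned subintervals, and the remaining single positions. Process the pieces from left to right. For a good subinterval, push it, traverse it, and audit it. For a remaining position, reveal the corresponding token of $y$. No interval is $h$-good, so the recursion ends. No edge is repeated.

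Let $m_d$ be the total number of pieces formed at depth $d$, with $m_{-1}=1$. These pieces are disjoint. Each is either the whole interval being traversed, or one of the $r$ children of an aligned interval that is not $(d+1)$-good. Hence $m_d\le m_{d-1}+r\beta_{d+1}$, and

$$\mathbb Em_d\le2^{h+4}h\Lambda r^{d+2}.$$

**Resistance.** At any state of the route, the tokens of level $j\ge1$ form a subinterval of the $j$-good interval $J_j$. Their stale probability is thus at least $1/e$ times their exact conditional probability. Tokens of level zero are scored exactly. Consequently

$$W\ge e^{-h}\pi_{\rm ref}(y_{\le t})\widehat V(y_{\le t})\ge e^{-h}\kappa^{-1}Z\pi^\star(y_{\le t}).$$

Each piece at depth $d$ contributes at most two edges with coefficient $c_d$, and these account for the whole route. Therefore

$$\mathbb ER\le\kappa e^h\sum_{d<h}\frac{2\,\mathbb Em_d}{c_d}\le\kappa e^h2^{h+5}h^2\Lambda r^2N=\kappa\Lambda n\,2^{O(h)}.$$

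Lemma A.1, applied to passes and steps, gives the theorem. The initial pass adds one to the budget. ∎

### B.2 Proof of Proposition 4.4

**(a)** Both quantities in Definition 4.3 are nonnegative functions of $(Y,\sigma)$. It suffices to treat $Y\sim\pi_{\rm ref}$ and multiply by $C$.

The expectation in (S1) is then $1$, because $p_\alpha$ is a distribution. For (S2), take $\alpha_i=g\lfloor(i-1)/g\rfloor\ge(i-g)_+$. Lemma A.2 and (1) give

$$\mathbb EB_g\le10\,\mathbb E_\sigma\mathrm{KL}(\pi_{\rm ref}\|p_\alpha)=10\sum_i(H_{\alpha_i}-H_{i-1})\le10g\log q.$$

**(b)** We may assume $I>0$. For every $y$, the stale and exact log-probabilities of token $i$ differ by at most

$$X_i=\sum_{\alpha_i<j<i}\iota_{\sigma(i)\sigma(j)}\in[0,I].$$

Suppose the load is at most $n/(4e^I)$. Then at most $n/2$ indices occur in these sums. Expose $\sigma$ on those indices in increasing order. At least $n/2$ positions always remain, so the conditional mean of $X_i$ is at most $2I(i-1-\alpha_i)/n$. Convexity gives $e^{X_i}\le1+X_i(e^I-1)/I$. Hence

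$$\mathbb Ee^{\sum_iX_i}\le\exp\big(2e^I\cdot\text{load}/n\big)\le e^{1/2}<2,$$

which proves (S1). For the pattern that refreshes every $g$ tokens, $B_g\le\sum_iX_i$. This sum has mean at most $n(g-1)I/(n-1)\le2Ig$, which proves (S2). ∎

## Appendix C. Smooth-VGB

Write $U(z)=Z\pi^\star(z)e^{\phi(z)}$, where $|\phi|\le\log\kappa$ and $\phi=0$ on states of target probability zero.

**Lemma C.1.** *Averaging over $\sigma$ and the sets $T_{k,j}$,*

$$\mathbb E\,\mathrm{KL}(\pi^\star\|\nu)=O\big(\kappa^5\sqrt n\log(nq)\big).$$

*Moreover, $\widehat p_i(a\mid y_{<i})\le5\kappa^2\nu_i(a)$ whenever $\pi^\star(y_{<i})>0$.*

*Proof.* Fix such a prefix, with $k<i\le k+m$, and let $P(a)=\pi^\star(Y_i=a\mid y_{<i})$. Then $\nu_i^\circ\propto Ge^u$, where

$$G(a)=\prod_j\pi^\star(Y_i=a\mid y_{T_{k,j}})^{1/m},\qquad u(a)=\frac1m\sum_j\big[\phi(y_{T_{k,j}}^{\,i\leftarrow a})-\phi(y_{T_{k,j}})\big].$$

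We have $\sum G\le1$ and $|u|\le2\log\kappa$.

**One token.** Put $\Delta_i=\sum P\log(P/G)$ and $\zeta=\sqrt G-\sqrt P$. The inequality $\log s\ge2(1-s^{-1/2})$ gives $\sum\zeta^2\le\Delta_i$. Expanding $G=P+2\sqrt P\,\zeta+\zeta^2$,

$$\log\sum Ge^u\le\sum G(e^u-1)\le\mathbb E_P(e^u-1)+\mathbb E_P(e^u-1)^2+\kappa^2\sum\zeta^2.$$

Also $e^u-1-u\le\kappa^2u^2/2$ and $(e^u-1)^2\le\kappa^4u^2$. Hence

$$\mathrm{KL}(P\|\nu_i^\circ)=\Delta_i-\mathbb E_Pu+\log\sum Ge^u\le2\kappa^4\big(\Delta_i+\mathbb E_Pu^2\big).\tag{4}$$

Since $\widehat p_i\le\kappa^2P$, the normalizer of $\nu_i$ is at most $1+\sum(P/4-\nu_i^\circ)_+$. This is at most $5/4$, which proves the second claim. It is also at most

$$1+\sum\big(\sqrt P-\sqrt{\nu_i^\circ}\big)^2\le1+\mathrm{KL}(P\|\nu_i^\circ).$$

Thus $\mathrm{KL}(P\|\nu_i)\le2\,\mathrm{KL}(P\|\nu_i^\circ)$. By the chain rule, it remains to sum the two terms of (4) in expectation over $Y\sim\pi^\star$.

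**Information lost by re-masking.** With entropies taken under $\pi^\star$, we have $\mathbb E\Delta_i=\mathbb EH_{|T_{k,1}|}-H_{i-1}$. The size $|T_{k,1}|$ stochastically dominates $(i-m-A)_+$, where $A\sim\mathrm{Bin}(n,m/n)$. By (1),

$$\sum_i\mathbb E\Delta_i\le\mathbb E(m+A)\log q=2m\log q.$$

**Remaining verifier noise.** Condition on the full sequence and on the unordered set $S=\{\sigma(1),\dots,\sigma(k),\sigma(i)\}$. Then $\sigma(i)$ is uniform in $S$. For $T\subseteq S$, let $F(T)$ be the value of $\phi$ at the restriction of the sequence to $T$.

Let $T$ omit each element of $S$ independently with probability $\vartheta=m/n\le1/2$. Put $\bar u_l=\mathbb E[F(T\cup\{l\})-F(T\setminus\{l\})]$. The standardized indicators of the events $l\in T$ are orthonormal, and $F$ has coefficients $\sqrt{\vartheta(1-\vartheta)}\,\bar u_l$ on them. Bessel's inequality gives

$$\vartheta(1-\vartheta)\sum_{l\in S}\bar u_l^2\le\operatorname{Var}F\le\log^2\kappa.$$

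Given $\sigma(i)=l$, the quantity $u(Y_i)$ averages $m$ independent terms, each with mean $\bar u_l$ and magnitude at most $2\log\kappa$. Therefore

$$\mathbb Eu(Y_i)^2\le\Big(\frac{2n}{m(k+1)}+\frac4m\Big)\log^2\kappa.$$

Use this bound for $k\ge m$, and use $u^2\le4\log^2\kappa$ for $k=0$. The sum over $i$ is $O(\sqrt n\log n\,\log^2\kappa)$. ∎

**Proof of Theorem 4.8.** Multiply the relative weights at $z$ by $U(z)$. The endpoints of runs with positive weight form a tree. Its edges have symmetric conductances

$$f=\min\{U(z)\nu(z'\mid z),\,U(z')\}=U(z')/\max\{1,w\}.$$

By Lemma C.1, one token multiplies $w$ by at most $5\kappa^2$. Hence $w\le5e\kappa^4$ at the end of a run, and $f\ge Z\pi^\star(z')/(5e\kappa^5)$.

Let $\gamma(y)$ be the tree path to $y$, and let $L$ be as in Lemma A.2 with $P=\pi^\star$. On a run, $\log w$ differs from the increment of $L$ by at most $2\log\kappa$. Every run except possibly the last therefore changes $L$ by more than $1$. Lemmas A.2 and C.1 give $\mathbb ER=O(\kappa^{10}\sqrt n\log(nq))$.

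Computing $\nu$ at a prefix $z''$ takes one pass, plus $m$ more if $m$ divides its length. It also takes $O(qm)$ verifier evaluations. We do this when a run continues through $z''$ or is accepted at $z''$, and we keep the results while $z''$ remains a prefix of the current sequence.

The run reaching $z''$ has a unique starting point $z$. If it continues, its total weight is $U(z)\nu(z''\mid z)\le e\kappa^2U(z'')$. If it stops, its accepted weight is at most $U(z'')$. At each length, $\sum U(z'')\le\kappa Z$. Thus $K\le2e\kappa^3n$, and Lemma A.1 completes the proof. ∎

## Appendix D. Lower Bounds

### D.1 Proof of Theorem 4.9

In this proof, positions are in left-to-right order.

**Instances.** Let $b=n^6$. A token is a pair $(a,s)\in[2b]\times\{\pm1\}$, and the observation $x$ is the sequence of signs. Draw independent uniform signs $\theta_2,\dots,\theta_n$.

The first token is uniform. A sequence is *marked* if its first label satisfies $a_1\le b$. All prefixes of length one are *live*. For each live prefix $u$ of length $i-1<n$, independently draw:

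- a uniform subset $A_u\subset[2b]$ of size $b$;
- a sign $\xi_u$, with mean $2\theta_i/\sqrt n$ if $u$ is marked and mean $0$ otherwise.

After $u$, the next sign is $s$ with probability $(1+s\xi_u/2)/2$. Independently, the next label is uniform on $A_u$ with probability $1-\eta$, and uniform on its complement otherwise, where $\eta=4^{-n}$. The new prefix is live exactly when this label lies in $A_u$. After a prefix that is not live, all tokens are uniform. The resulting base model has full support.

**Values.** Let $G(u)$ be $2^{n-|u|}$ times the conditional probability that the remaining signs agree with $x$. It equals $1$ at leaves and at nonempty prefixes that are not live. For a live $u$ of length $i-1<n$,

$$G(u)=\Big(1+\frac{x_i\xi_u}2\Big)\Big(\eta+\frac{1-\eta}b\sum_{a\in A_u}G\big(u,(a,x_i)\big)\Big).\tag{5}$$

A *group* consists of the $b$ live children of a live prefix that have a given last sign. The prefixes of length one also form four groups, according to sign and marking. Let $\mathcal E$ be the event that, in every group of non-leaves, the average of $\xi$ is within $n^{-2}$ of its mean. Hoeffding's inequality gives $\mathbb P(\mathcal E^c\mid\theta)\le2q^ne^{-n^2/2}=o(1)$.

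Put $M_i=\prod_{j>i}(1+x_j\theta_j/\sqrt n)\ge2^{-n}$. On $\mathcal E$, apply backward induction to (5), with relative error $O(n^{-2})$ per level. The average of $G$ over a group of length $i$ is $(1+O(1/n))M_i$ if the group is marked, and $1+O(1/n)$ otherwise. Writing $\psi=M_1/(1+M_1)$, we obtain, uniformly in $x$,

$$\rho(x)=(1+o(1))\,2^{-n}\,\frac{1+M_1}2\ge\frac{2^{-n}}3,\qquad \pi^\star(\text{marked}\mid x)=\psi+o(1).\tag{6}$$

The *trivial verifier* assigns $2^{|u|-n}$ to a prefix $u$ whose signs agree with $x$, and $0$ to other prefixes. It is $\kappa_0$-accurate on prefixes whenever $\mathcal E$ holds and $\max_i|\log M_i|\le\log(\kappa_0/3)$. In that case, use it on prefixes. In all other cases, and on all other masked states, use $V^\star$. Assumption 3.1 then always holds.

**Two hypotheses.** Fix $x$, and let $\mathbb P_0$ be the law of the instance above. Define $\mathbb P_\pm$ by instead making the signs $x_i\theta_i$ independent with mean $\pm n^{-1/2}$.

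By the central limit theorem, $\log M_1$ converges in law to $N(\pm1-\tfrac12,1)$ under $\mathbb P_\pm$. Hence $\mathbb E_+\psi-\mathbb E_-\psi\to\gamma$ for an absolute constant $\gamma>0$. By Kolmogorov's maximal inequality, we can fix $\kappa_0$ so that the trivial verifier is used with probability at least $1-\gamma/10$ under each hypothesis.

Run the sampler for $Q$ passes with the trivial verifier. Neither this verifier nor the reward depends on the instance. A pass reveals $(A_u,\xi_u)$ at the live prefixes of its input. After each newly revealed live prefix, the next prefix is live with probability $1/2$, because $A_u$ is fresh. A pass therefore reveals at most two new pairs in expectation.

Given the pairs revealed so far, the $\theta_i$ remain independent. Under $\mathbb P_\pm$, the posterior mean of $x_i\theta_i$ is $\tanh(\lambda_i\pm\operatorname{artanh}n^{-1/2})$, where $\lambda_i$ depends only on the transcript. The two predictive means of a new $\xi_u$ thus differ by $O(1/n)$, and both lie in $[-1/2,1/2]$. The set $A_u$ has the same law under both hypotheses.

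By the chain rule, the transcripts have KL divergence $O(Q/n^2)$. If $Q\le cn^2$ with $c$ small, Pinsker's inequality bounds their total variation distance by $\gamma/10$.

**Error.** Let $\chi$ be the probability, given the instance and $x$, that the sampler outputs a marked sequence when run with the actual verifier. The preceding bounds give $\mathbb E_+\chi-\mathbb E_-\chi\le3\gamma/10$. For large $n$, one of the two hypotheses therefore satisfies $\mathbb E_\pm|\chi-\psi|\ge\gamma/4$.

We have $\mathbb E_0(d\mathbb P_\pm/d\mathbb P_0)^2=(1+1/n)^{n-1}\le e$ and $|\chi-\psi|\le1$. Cauchy–Schwarz gives $\mathbb E_0|\chi-\psi|\ge\gamma^2/(16e)$ for every $x$. By (6), the sampler's error, averaged over instances, is at least $\gamma^2/(48e)-o(1)$. Take $\delta_0=\gamma^2/200$. ∎

### D.2 Proof of Proposition 4.10

Take a prime $q\in[n^2,2n^2]$ and a uniform $k\in\{1,\dots,n-1\}$. Let $\mathcal C$ be a uniformly random translate of a Reed–Solomon code of dimension $k$ in $\mathbb F_q^n$. Set

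$$\pi_{\rm ref}=\tfrac34\,\mathrm{Unif}(\mathcal C)+\tfrac14\,\mathrm{Unif}(\mathbb F_q^n).$$

Any $k$ coordinates are jointly uniform. A pass therefore returns uniform marginals unless it reveals exactly $k$ tokens, or reveals more than $k$ tokens that agree with a word of $\mathcal C$. For a fixed query, these events have probability at most $1/(n-1)$ and $1/q$, respectively. A fixed output lies in $\mathcal C$ with probability at most $1/q$.

Couple the sampler with a run that receives only uniform answers. With $Q\le n/4$ passes, its output lies in $\mathcal C$ with probability at most

$$\frac Q{n-1}+\frac{Q+1}q\le\frac14+o(1).$$

The target gives $\mathcal C$ mass at least $3/4$, so the error averaged over instances is at least $1/2-o(1)$. ∎
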